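# A short convergence proof for an LQP method for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Bnouhachem [J. Glob. Optim. **36**, 351–363 (2006)] proved that a prediction–correction method of logarithmic-quadratic proximal (LQP) type converges to a solution of a variational inequality on the nonnegative orthant. The theorem assumes that the operator is continuous and pseudomonotone, that a solution exists, and that the proximal parameters are bounded away from zero. We give a short, self-contained proof under the same assumptions. The predictor satisfies two inequalities, which form an approximate complementarity system. They give the descent estimate by direct expansion, and in the limit they say that every cluster point is a solution. Neither the LQP three-point inequality nor the variational characterization of the projection is needed.

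**Keywords** Variational inequality · Pseudomonotone operator · Logarithmic-quadratic proximal method · Complementarity problem

## 1. Introduction

Let $F\colon R^n\to R^n$ be continuous. The variational inequality VI$(F,R^n_+)$ asks for a point $x^*\in R^n_+$ with

$$F(x^*)^T(y-x^*)\ge 0,\qquad \forall y\in R^n_+. \tag{1}$$

This is the nonlinear complementarity problem, whose applications are surveyed in [5].

The proximal point algorithm [12] reduces (1) to a sequence of regularized problems of the same kind. Auslender, Teboulle and Ben-Tiba [1] added a logarithmic term to the quadratic regularization, so that each subproblem becomes a system of equations in the open orthant. He, Liao and Yuan [7] and Xu, He and Yuan [15] developed prediction–correction versions of this LQP method, in which the system is solved only approximately. Later variants include [4, 9].

Bnouhachem [3] worked with the system

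$$\beta_kF(x)+x-x^k+\mu X_k\log\frac{x}{x^k}=0, \tag{2}$$

where $X_k=\operatorname{diag}(x^k_1,\dots,x^k_n)$ and the quotient and logarithm are taken componentwise. The method of [3] solves (2) up to a relative error and then takes a projected step of extragradient type [8] with a computed step length. The main result [3, Theorem 4.2] is that the iterates converge to a solution if $F$ is pseudomonotone, (1) is solvable and $\inf_k\beta_k>0$. The only proof of this theorem known to us is the original one. It passes through five auxiliary results, beginning with a three-point inequality modelled on that of [1].

We prove the same theorem from the componentwise order of $R^n$. The one lemma that we need bounds $F$ at the predictor from below, and bounds the complementarity gap at the predictor from above. This lemma serves both for the descent estimate and for the passage to the limit. The method and the convergence theorem belong to [3]; our contribution is the proof, which invokes no result from the references.

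Section 2 records three elementary facts. Section 3 describes the method and estimates one iteration, and Section 4 completes the proof. Section 5 treats the predictor used in the experiments of [3] and compares the argument with earlier work.

## 2. Preliminaries

The norm is Euclidean, and inequalities between vectors are componentwise. Applying $\log r\le r-1$ to $r=s/t$ and to $r=t/s$ gives

$$t\log\frac st\le s-t\le s\log\frac st,\qquad \forall s,t>0. \tag{3}$$

The projection of $v\in R^n$ onto $R^n_+$ is the vector $v_+$ with components $\max\{v_j,0\}$. It satisfies

$$v_+\ge v,\qquad\text{and}\qquad \|v_+\|\le\|w\|\quad\text{whenever } v\le w, \tag{4}$$

since $v_j\le w_j$ implies $0\le\max\{v_j,0\}\le|w_j|$.

**Definition 2.1** We call $F$ pseudomonotone if, for all $u,v\in R^n$, the inequality $(v-u)^TF(u)\ge0$ implies $(v-u)^TF(v)\ge0$.

From now on $F$ is continuous and pseudomonotone, and the solution set $\Omega^*$ of (1) is nonempty. By (1) and Definition 2.1,

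$$(x^*)^TF(y)\le y^TF(y),\qquad \forall x^*\in\Omega^*,\ \forall y\in R^n_+. \tag{5}$$

## 3. The method

Fix $\mu>0$, $0<\eta<1$, $0\le a_1<1$ and $x^0\in R^n_+$. Given $x^k$ and $\beta_k>0$, one iteration of the method of [3] runs as follows.

**Prediction step:** Choose $\tilde x^k\in R^n_+$, with $\tilde x^k_j>0$ whenever $x^k_j>0$, such that the residual

$$\xi^k=\beta_kF(\tilde x^k)+\tilde x^k-x^k+\mu X_k\log\frac{\tilde x^k}{x^k} \tag{6}$$

satisfies

$$\|\xi^k\|\le\eta\|x^k-\tilde x^k\|. \tag{7}$$

**Correction step:** For a step length $\alpha_k\ge0$, to be specified in (14), set

$$x^{k+1}=a_1x^k+(1-a_1)(x^k-\alpha_kg^k)_+,\qquad g^k=\frac{\beta_k}{1+\mu}F(\tilde x^k). \tag{8}$$

**Remark 3.1** The analysis in [3] takes $x^k>0$, which is automatic when $x^0>0$ and $a_1>0$. When $a_1=0$, an iterate may have a zero component. To cover this case too, we give the $j$th component of $X_k\log(\tilde x^k/x^k)$ the value $0$ when $x^k_j=0$.

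We write

$$e^k=x^k-\tilde x^k,\qquad d^k=e^k+\frac{\xi^k}{1+\mu},\qquad \varphi_k=\frac{(e^k)^T(e^k+\xi^k)}{1+\mu}. \tag{9}$$

Here $d^k$ and $\varphi_k$ have the same meaning as in [3]. The index $k$ is omitted in the next two proofs.

**Lemma 3.1** *The predictor satisfies*

$$g^k\ge d^k\qquad\text{and}\qquad(\tilde x^k)^Tg^k\le(x^k)^Td^k-\varphi_k. \tag{10}$$

*Proof* Put $\ell_j=x_j\log(x_j/\tilde x_j)$, with $\ell_j=0$ if $x_j=0$. By (6) and (9),

$$(1+\mu)g=e+\xi+\mu\ell,\qquad(1+\mu)d=e+\xi+\mu e.$$

By (3), or trivially if $x_j=0$, we have $\ell_j\ge e_j$ and $\tilde x_j\ell_j\le x_je_j$. The first inequality gives $g\ge d$. The second gives

$$(1+\mu)(x^Td-\tilde x^Tg)=e^T(e+\xi)+\mu(x^Te-\tilde x^T\ell)\ge(1+\mu)\varphi.\qquad\square$$

**Theorem 3.1** *For every $x^*\in\Omega^*$ and every $\alpha_k\ge0$,*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-(1-a_1)\left(2\alpha_k\varphi_k-\alpha_k^2\|d^k\|^2\right). \tag{11}$$

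*Proof* Let $z=(x-\alpha g)_+$. Since $g\ge d$, (4) gives $\|z\|\le\|x-\alpha d\|$ and $z\ge x-\alpha g$. As $x^*\ge0$,

$$\begin{aligned}\|z-x^*\|^2&\le\|x-\alpha d\|^2-2(x^*)^T(x-\alpha g)+\|x^*\|^2\\&=\|x-x^*\|^2+\alpha^2\|d\|^2-2\alpha\left(x^Td-(x^*)^Tg\right).\end{aligned} \tag{12}$$

By (5) and (10),

$$x^Td-(x^*)^Tg\ge x^Td-\tilde x^Tg\ge\varphi.$$

Since $x^{k+1}=a_1x+(1-a_1)z$, inequality (11) follows from the convexity of $\|\cdot-x^*\|^2$. □

## 4. Convergence analysis

From (7) and (9) we have

$$\varphi_k\ge\frac{1-\eta}{1+\mu}\|e^k\|^2,\qquad(1-\eta)\|e^k\|\le\|d^k\|\le2\|e^k\|. \tag{13}$$

The step length of [3], with relaxation factor $\gamma$, is

$$\alpha_k=\gamma\,\frac{\varphi_k}{\|d^k\|^2}. \tag{14}$$

It is well defined unless $e^k=0$. In that case (6) and (7) give $F(x^k)=0$, so every step length yields $x^{k+1}=x^k$, and we put $\alpha_k=0$.

The following theorem contains [3, Theorem 4.2], where $0<\mu<1$ and $1\le\gamma<2$.

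**Theorem 4.1** *Let $F$ be continuous and pseudomonotone, with $\Omega^*\ne\emptyset$. Let $\mu>0$, $0<\eta<1$, $0\le a_1<1$, $0<\gamma<2$ and $\inf_k\beta_k>0$. Then every sequence $\{x^k\}$ generated by (6)–(8) and (14) converges to a solution of VI$(F,R^n_+)$.*

*Proof* If $e^k\ne0$, then $2\alpha_k\varphi_k-\alpha_k^2\|d^k\|^2=\gamma(2-\gamma)\varphi_k^2/\|d^k\|^2$. Hence (11) and (13) give, for every $x^*\in\Omega^*$,

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c\|e^k\|^2,\qquad c=\frac{(1-a_1)\gamma(2-\gamma)(1-\eta)^2}{4(1+\mu)^2}>0. \tag{15}$$

This also holds if $e^k=0$. Thus $\{x^k\}$ is bounded and $\sum_k\|e^k\|^2<\infty$. In particular $e^k\to0$, and $d^k\to0$ by (13).

Since $\varphi_k\ge0$, Lemma 3.1 gives

$$F(\tilde x^k)\ge\frac{1+\mu}{\beta_k}\,d^k,\qquad(\tilde x^k)^TF(\tilde x^k)\le\frac{1+\mu}{\beta_k}\,(x^k)^Td^k.$$

Both right-hand sides tend to zero, because $\inf_k\beta_k>0$. Take a subsequence of $\{x^k\}$ with limit $x^\infty\in R^n_+$. Along it $\tilde x^k=x^k-e^k\to x^\infty$, so by continuity

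$$F(x^\infty)\ge0,\qquad(x^\infty)^TF(x^\infty)\le0.$$

Therefore $F(x^\infty)^T(y-x^\infty)\ge0$ for all $y\ge0$, that is, $x^\infty\in\Omega^*$.

By (15) with $x^*=x^\infty$, the sequence $\|x^k-x^\infty\|$ is nonincreasing. It tends to zero along a subsequence, so $x^k\to x^\infty$. □

**Remark 4.1** Only the sign of $c$ matters above, but the constant in [3, (39)], which equals $2c$, can also be recovered. Omit $k$ and put $w=e+\xi$. Squaring $\|w-e\|\le\eta\|e\|$ gives

$$2e^Tw\ge\|w\|^2+(1-\eta^2)\|e\|^2\ge2\sqrt{1-\eta^2}\,\|e\|\|w\|\ge2(1-\eta)\|e\|\|w\|.$$

Also $e^Tw\ge(1-\eta)\|e\|^2$. Since $d$ is a convex combination of $e$ and $w$, it follows that $(1+\mu)\varphi=e^Tw\ge(1-\eta)\|e\|\|d\|$. Hence (15) holds even with $4c$ in place of $c$.

## 5. The predictor used in computations

The experiments in [3, Section 5] use the explicit formulas

$$\tilde x^k=\Big(x^k-\frac{\beta_k}{1+\mu}F(x^k)\Big)_+,\qquad\xi^k=\beta_k\left(F(\tilde x^k)-F(x^k)\right), \tag{16}$$

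with $\beta_k$ adjusted until (7) holds. In general this pair does not satisfy (6), so it is not covered by the statement of [3, Theorem 4.2]. It does satisfy (10).

**Corollary 5.1** *Under the assumptions of Theorem 4.1, including $\inf_k\beta_k>0$, every sequence generated by (16), (7), (8) and (14), with $\alpha_k=0$ when $e^k=0$, converges to a solution of VI$(F,R^n_+)$.*

*Proof* Omit $k$ and let $v=x-\frac{\beta}{1+\mu}F(x)$. Then $g-d=v_+-v$, which is nonnegative and orthogonal to $\tilde x=v_+$. Hence $g\ge d$ and

$$x^Td-\tilde x^Tg=e^Td=\varphi+\frac{\mu}{1+\mu}\|e\|^2\ge\varphi.$$

This is (10), and the proofs of Theorems 3.1 and 4.1 use (6) only through (10). □

### 5.1. Comparison with other proofs

(1) The proof of Theorem 4.1 differs from that of [3] at each of its three stages.

- *Descent.* Inequality (11) is [3, Theorem 3.1]. It is derived there by proving a three-point inequality [3, Lemma 2.1] and evaluating it at the projected point $z$. The result is combined with a projection inequality and further norm identities [3, Lemma 3.1], and $z$ is finally eliminated by completing a square. In (12), $z$ disappears in the first line: the quadratic term of $\|z-x^*\|^2$ is estimated with $d$, and the linear term with $g$. This is the main simplification.
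- *Step length.* In [3, Theorem 4.1] the step length is bounded below by distinguishing two cases, according to the sign of $(e^k)^T\xi^k$. Here the immediate bounds (13) suffice.
- *Cluster points.* In [3, Lemma 4.2] the three-point inequality is rearranged into a variational inequality for the predictor. Here no further lemma is needed, because the limit of (10) is the complementarity system.

(2) Several ingredients are earlier ideas.

- The logarithm bounds (3) also start the proof of [3, Lemma 2.1].
- Choosing the step by maximizing a quadratic lower bound on the progress is a technique of He and his coauthors; see [6].
- The last step in the proof of Theorem 4.1 is the classical argument for Fejér monotone sequences [2, Chapter 5].
- Dropping a positive part under a square, as in (4), is a routine device in drift estimates for queues [10]. Monotonicity of the norm of the projection onto general cones is studied in [11].

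(3) Lemma 3.1 implies

$$(d^k-g^k)^T(y-\tilde x^k)\le\frac{\mu}{1+\mu}\|e^k\|^2,\qquad\forall y\ge0.$$

Thus $d^k-g^k$ is an approximate normal to the orthant at $\tilde x^k$. Errors of this kind appear in the hybrid proximal methods of Solodov and Svaiter [13, 14]. Their convergence theorems concern monotone operators and a unit correction step, so they do not contain Theorem 4.1.

## 6. Concluding remarks

The convergence theorem of [3] follows, under its original assumptions, from the two inequalities (10) and the order properties (4) of the positive part. The logarithmic term serves only to establish (10), and pseudomonotonicity enters only through (5). Under the same assumptions, the proof therefore applies to any rule for choosing $\tilde x^k\ge0$ and $\xi^k$ that satisfies (7) and (10).
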